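# When Is an Update Window as Stable as TD(λ)?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many deep reinforcement learning agents cut their experience into windows of $n$ steps and let every state in a window bootstrap on the last one. This *mixed* update scheme has been identified with TD(λ) at $\lambda=1-1/n$. We show that the two are different, and that the window can be unstable when that TD(λ) is stable for all features. We then prove that their stability is nevertheless equivalent up to absolute constants. Every aperiodic off-policy problem has a critical horizon $h^*$, given by one eigenvalue, at which TD(λ) becomes stable for all linear features. The window is stable for all features if $n\ge 18h^*$, and is not if $n\le \frac23h^*$. The constants do not depend on the discount, the policies or the number of states, and a similar statement holds for windowed λ-returns. The proof rests on an additive extension of Berger's power inequality for nonnegative matrices. For periodic chains we give an exact on-policy criterion, which shows that emphasis can be necessary without any off-policy sampling.

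---

Longer returns are a standard remedy for the instability of off-policy temporal difference (TD) learning. Jiang et al. (2021) distinguish two ways of using them. In the *fixed* scheme every state receives an $n$-step target. In the *mixed* scheme the states of a window receive targets of lengths $n,n-1,\dots,1$. The critics of A3C and IMPALA are trained on such windows (Mnih et al., 2016; Espeholt et al., 2018), and PPO uses the λ-weighted version (Schulman et al., 2017).

To derive their windowed emphatic algorithm WETD, Jiang et al. write the mixed scheme as TD($\lambda_t$), where $\lambda_t=0$ at multiples of $n$ and $\lambda_t=1$ otherwise. They argue that on non-periodic problems its expected updates are those of the constant $\lambda=1-1/n$. However, the $\lambda_t$ are not independent of one another, and the bootstrap length is uniform rather than geometric. We ask what survives of the identification: **on a given problem, does the stability of TD(λ) determine which windows are stable?**

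Existing results do not answer this. TD(λ) is stable for λ close enough to 1 (Bertsekas & Yu, 2009), and the fixed scheme is stable beyond a logarithmic horizon (Carvalho et al., 2023; Lim & Lee, 2025). These horizons depend on the discount and on the conditioning of the problem, and the lower bound of Lim & Lee concerns a particular hard instance. Daley et al. (2024) compare mixtures of returns by contraction rate and variance, but not by off-policy stability. We prove a two-sided comparison that holds on every instance.

Sec. 1 defines the critical horizon. Sec. 2 proves the power inequality and the comparison theorems, and then treats periodic chains. Sec. 3 uses small MDPs to show that a constant-factor gap is unavoidable. One scalar estimate is proved in the supplementary material.

## 1. Background

Consider a finite MDP with discount $\gamma\in(0,1)$, a target policy $\pi$ with transition matrix $P$, and a behavior policy $\mu$ that covers $\pi$. The behavior chain starts from a fixed state and is irreducible, with period $p$ and stationary distribution $d$. Let $D\doteq\mathrm{diag}(d)$. Values are approximated by $\Phi\theta$, where $\Phi$ has full column rank and rows $\phi(s)^\top$. We write $\rho_t$ for the importance sampling ratio and $\delta_t$ for the TD error.

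The expected update of each algorithm below is a constant vector minus $\Phi^\top K\Phi\theta$, where $K$ is its *key matrix* (Sutton et al., 2016). We call the algorithm **safe** if $K$ is positive definite, that is, $v^\top Kv>0$ for all $v\neq0$. A safe algorithm is stable for every $\Phi$. An unsafe one has a single feature with $\Phi^\top K\Phi\le0$, for which no step size makes the expected update contract.

It is convenient to work with

$$T\doteq\gamma D^{1/2}PD^{-1/2},\qquad \Psi\doteq\sum_{k\ge1}T^k .$$

The matrix $T$ is entrywise nonnegative and has spectral radius $\gamma$. A key matrix $Df(\gamma P)$ is positive definite exactly when $f(T)$ is. Let $w(X)\doteq\max_{\|v\|=1}|v^\top Xv|$. We use three elementary facts (for the last two, see Goldberg et al., 1975):

- An invertible matrix is positive definite, or semidefinite, exactly when its inverse is.
- If $|X|\le Y$ entrywise, then $w(X)\le w(Y)$ and $\|X\|\le\|Y\|$.
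- For entrywise nonnegative $Y$, the matrix $I-Y$ is positive definite exactly when $w(Y)<1$, and semidefinite exactly when $w(Y)\le1$.

### 1.1 TD(λ)

Let $h\doteq1/(1-\lambda)$ be the *horizon* of TD(λ). The key matrix is $D(I-G_h(\gamma P))$, where

$$G_h(z)\doteq\frac{(1-\lambda)z}{1-\lambda z},\qquad\text{so that}\qquad h\,(I-G_h(T))^{-1}=hI+\Psi .$$

We define the **critical horizon** of the problem by

$$h^*\doteq\max\Big\{1,\ -\min_{\|v\|=1}v^\top\Psi v\Big\}.$$

Thus TD(λ) is safe for $h>h^*$, and if $h^*>1$ it is unsafe for $h\le h^*$. With $\lambda_*\doteq1-1/h^*$, we always have

$$w(G_{h^*}(T))\le1,\qquad w\Big(\sum_{k\ge1}\lambda_*^kT^k\Big)\le h^*-1. \tag{1}$$

### 1.2 Update windows

For a window starting at $t\in\{0,n,2n,\dots\}$ and a parameter $\lambda\in[0,1]$, the state at position $k\in\{0,\dots,n-1\}$ moves $\theta$ in the direction

$$\phi(S_{t+k})\sum_{i=t+k}^{t+n-1}(\gamma\lambda)^{i-t-k}\rho_{t+k}\cdots\rho_i\,\delta_i .$$

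We call this the *windowed λ-return*. The mixed scheme is the case $\lambda=1$.

Except in Sec. 2.4, we assume $\gcd(n,p)=1$, which holds for all $n$ on aperiodic problems. Every position in the window then has long-run state distribution $d$. Averaging over positions gives

$$K=D\,W_n(\lambda\gamma P)(I-\gamma P),\qquad W_n(z)\doteq\sum_{i=0}^{n-1}\Big(1-\frac in\Big)z^i .$$

The mean bootstrap length is $m\doteq W_n(\lambda)$. For the mixed scheme it is $\bar m\doteq(n+1)/2$, and

$$(1-z)W_n(z)=1-C_n(z),\qquad C_n(z)\doteq\frac1n\sum_{k=1}^nz^k .$$

In particular, $W_n$ has no zero in the open unit disc.

## 2. Comparing Windows with TD(λ)

We will write $\bar m(I-C_n(T))^{-1}$ as $\bar mI+\Psi$ plus an error term. The error is a power series in $T$ with about $n$ coefficients of constant size, and we must bound it using only Eq. (1).

### 2.1 An additive power inequality

For nonnegative $T$, the condition $w(G_h(T))\le1$ says that $T$ is a $2h$-contraction in the sense of Sz.-Nagy & Foias (1966). Their dilation theorem gives $\|f(T)\|\le2h\sup_{|z|=1}|f(z)|$ when $f(0)=0$. For our error term this is of order $hn$, which is too large. Nonnegativity lets us replace the product by a sum.

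**Proposition 1.** *Let $T$ be entrywise nonnegative with spectral radius below 1. Let $h\ge1$ and suppose $w(G_h(T))\le1$. Then every absolutely summable real sequence $f$ satisfies*

$$w\Big(\sum_{k\ge1}f_kT^k\Big)\le\|f\|_1+2(h-1)\|f\|_\infty .$$

At $h=1$ this is the nonnegative case of Berger's inequality (Berger, 1965; Pearcy, 1966). The first step of the proof is a diagonal version of the factorizations of Ando (1973) and Durszt (1975), in the spirit of diagonal certificates for positive systems (Tanaka & Langbort, 2011).

*Proof.* **Step 1: a diagonal factorization.** Put $\lambda=1-1/h$ and $G=G_h(T)$. The matrix $G+G^\top$ is symmetric and nonnegative, with largest eigenvalue at most 2. Taking a Perron vector on each irreducible block gives $x>0$ with $(G+G^\top)x\le2x$. Define

$$\alpha_i\doteq\frac{(Gx)_i}{x_i},\quad \beta_i\doteq\frac{(G^\top x)_i}{x_i},\quad \tilde\alpha_i\doteq1-\lambda+\lambda\alpha_i,\quad \tilde\beta_i\doteq1-\lambda+\lambda\beta_i .$$

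Then $\alpha_i+\beta_i\le2$. Since $G=T((1-\lambda)I+\lambda G)$ and $G$ commutes with $T$,

$$\sum_jT_{ij}\tilde\alpha_jx_j=\alpha_ix_i,\qquad \sum_iT_{ij}\tilde\beta_ix_i=\beta_jx_j .$$

Let $a_i\doteq\alpha_i/\tilde\beta_i$ and $b_i\doteq\beta_i/\tilde\alpha_i$. By Cauchy–Schwarz,

$$|u^\top Tv|^2\le\Big(\sum_{ij}T_{ij}\frac{\tilde\alpha_jx_j}{\tilde\beta_ix_i}u_i^2\Big)\Big(\sum_{ij}T_{ij}\frac{\tilde\beta_ix_i}{\tilde\alpha_jx_j}v_j^2\Big)=\Big(\sum_ia_iu_i^2\Big)\Big(\sum_jb_jv_j^2\Big).$$

Viewing $a$ and $b$ as diagonal matrices, we obtain $T=a^{1/2}Xb^{1/2}$ with $X$ nonnegative and $\|X\|\le1$. Rows with $a_i=0$ and columns with $b_j=0$ vanish in $T$, and we set them to zero in $X$.

Expanding the definitions gives

$$2-(1-\lambda)(a_i+b_i)-2\lambda a_ib_i=\frac{(1-\lambda)(2-\alpha_i-\beta_i)\big(1-\lambda+\lambda(\alpha_i+\beta_i)\big)}{\tilde\alpha_i\tilde\beta_i}\ge0 .$$

Multiplying by $h/2$, we get

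$$\tfrac12(a_i+b_i)\le1+(h-1)(1-a_ib_i). \tag{2}$$

This forces $a_ib_i\le1$, since otherwise the left side exceeds 1 and the right side does not.

**Step 2: norm bounds.** Let $c\doteq(ab)^{1/2}$ and $s\doteq(I-ab)^{1/2}$. Let $X_k\doteq X(cX)^{k-1}$ and $F\doteq\sum_kf_kX_k$. Then

$$\sum_kf_kT^k=a^{1/2}Fb^{1/2},\qquad \|F\|\le\|f\|_1 .$$

Since $X_{k+1}=XcX_k$, we have $\|sX_kv\|^2\le\|X_kv\|^2-\|X_{k+1}v\|^2$, and so $\sum_k\|sX_kv\|^2\le\|v\|^2$. Hence $\|sF\|\le\|f\|_2$. The same argument for $X^\top$ gives $\|Fs\|\le\|f\|_2$.

Next fix $0<r<1$ and a vector $v$. The vector $z\doteq\sum_kr^kX_ksv$ satisfies $z=rX(cz+sv)$. Therefore

$$\|z\|^2+\|v\|^2=\|cz+sv\|^2+\|sz-cv\|^2\ge\|z\|^2+\|sz-cv\|^2 ,$$

and so $\|sz\|\le2\|v\|$. Letting $r\uparrow1$ shows that $\|\sum_ksX_ks\|\le2$. Each $sX_ks$ is entrywise nonnegative, so $\|sFs\|\le2\|f\|_\infty$.

**Step 3: combining the bounds.** Let $\eta\doteq h-1$ and $\omega\doteq(I+\eta s^2)^{1/2}$. The map $v\mapsto(\omega^{-1}v,\sqrt\eta\,s\omega^{-1}v)$ is an isometry, so

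$$\|\omega F\omega\|=\left\|\begin{pmatrix}F&\sqrt\eta\,Fs\\ \sqrt\eta\,sF&\eta\,sFs\end{pmatrix}\right\|\le\left\|\begin{pmatrix}\|f\|_1&\sqrt\eta\,\|f\|_2\\ \sqrt\eta\,\|f\|_2&2\eta\|f\|_\infty\end{pmatrix}\right\| .$$

The last matrix is positive semidefinite because $\|f\|_2^2\le\|f\|_1\|f\|_\infty$. Its norm is therefore at most its trace, $\|f\|_1+2\eta\|f\|_\infty$. Finally, for a unit vector $v$, Eq. (2) gives

$$\|\omega^{-1}a^{1/2}v\|\,\|\omega^{-1}b^{1/2}v\|\le\tfrac12v^\top\omega^{-2}(a+b)v\le1 .$$

Hence $|v^\top a^{1/2}Fb^{1/2}v|\le\|\omega F\omega\|$. ∎

### 2.2 The mixed scheme

Define the error series $E(z)=\sum_{k\ge1}\varepsilon_kz^k$ by

$$\frac{\bar m}{1-C_n(z)}=\bar m+\frac z{1-z}+E(z). \tag{3}$$

Its coefficients measure how far the renewal sequence of the uniform distribution on $\{1,\dots,n\}$ is from its limit. The following bounds are proved in the supplementary material.

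**Lemma 2.** *Let $n\ge2$, $\Lambda\doteq1-\frac1n$ and $\sigma\doteq1-\frac2{3n}$.*

1. *We have $\|\varepsilon\|_1\le(7n+1)/18$.*
2. *For all $k$, $\varepsilon_k\ge-\frac12\Lambda^k$.*
3. *For $k\le n$, $\varepsilon_k\le0.36$. For $k>n$, $\varepsilon_k\le\frac12\sigma^k$.*
4. *For $\lambda\in[0,1]$, $(1-\lambda\Lambda)W_n(\lambda)\ge\frac12$.*

**Theorem 3.** *The mixed scheme with window $n$ is safe if $n\ge18h^*$, and unsafe if $n\le\frac23h^*$.*

*Proof.* By Eq. (3), the scheme is safe exactly when $U\doteq\bar mI+\Psi+E(T)$ is positive definite.

Suppose $n\ge18h^*$. Lemma 2 gives $\|\varepsilon\|_\infty\le\frac12$, so Eq. (1) and Prop. 1 give $w(E(T))\le\frac{7n+1}{18}+h^*-1$. For every unit vector $v$,

$$v^\top Uv\ge\frac{n+1}2-h^*-\frac{7n+1}{18}-(h^*-1)=\frac{n+13}9-2h^*>0 .$$

Now suppose $n\le\frac23h^*$. Then $h^*>1$, so some unit vector $y$ has $y^\top\Psi y=-h^*$. If $n=1$, the scheme is TD(0), which is unsafe. Let $n\ge2$. Since $\lambda_*\ge\sigma\ge\Lambda$ and $\sigma^n\ge\frac13$, Lemma 2 gives

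$$|\varepsilon_k|\le\tfrac12\lambda_*^k+\tfrac14\mathbf 1\{k\le n\}.$$

If the scheme were safe, we would have $w(C_n(T))<1$. Eq. (1) would then give $w(E(T))\le\frac{h^*-1}2+\frac n4$, and so

$$0<y^\top Uy\le\frac{n+1}2-h^*+\frac{h^*-1}2+\frac n4=\frac{3n}4-\frac{h^*}2\le0 .$$

This is a contradiction. ∎

The theorem can be restated without reference to $h^*$.

**Corollary 4.** *On every aperiodic problem:*

1. *If TD(λ) is safe, so is every window of length at least $18/(1-\lambda)$.*
2. *If the window $n$ is safe, so is TD(λ) for every $\lambda\in[1-\frac2{3n},1)$.*
3. *If the window $n$ is safe, so is every window of length at least $27n$.*

*Proof.* A safe TD(λ) has $h^*\le1/(1-\lambda)$, and a safe window has $h^*<3n/2$. Apply Theorem 3 and the criterion of Sec. 1.1. ∎

### 2.3 Windowed λ-returns

When the window and λ both shorten the return, only the resulting mean length matters, again up to constants.

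**Theorem 5.** *For any $n$ and any $\lambda\in[0,1]$, the windowed λ-return with mean bootstrap length $m$ is safe if $m\ge14h^*$, and unsafe if $m\le h^*/14$.*

*Proof.* The case $n=1$ is TD(0), so let $n\ge2$. Substitute $\lambda z$ for $z$ in Eq. (3) and multiply by $\frac{1-\lambda z}{1-z}=1+(1-\lambda)\frac z{1-z}$. Collecting coefficients gives, for a constant $\kappa$,

$$\frac{\bar m}{(1-z)W_n(\lambda z)}=\bar m+\kappa\frac z{1-z}+\sum_{k\ge1}\tilde\varepsilon_kz^k,\qquad \tilde\varepsilon_k\doteq\lambda^k\varepsilon_k-(1-\lambda)\sum_{j\ge k}\lambda^j\varepsilon_j .$$

The new error satisfies

$$\|\tilde\varepsilon\|_1\le\sum_j|\varepsilon_j|\,\lambda^j\big(1+j(1-\lambda)\big)\le\|\varepsilon\|_1\le\tfrac79\bar m .$$

Multiplying the expansion by $1-z$ and letting $z\uparrow1$ shows that $\kappa=\bar m/m\ge1$. The algorithm is safe exactly when $\tilde U\doteq\kappa(mI+\Psi)+\sum_k\tilde\varepsilon_kT^k$ is positive definite.

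Let $\ell\doteq1-\frac1{7n}$. Since $\ell^n\ge\frac67$ and $\sigma^n\le e^{-2/3}$, Lemma 2 gives $-0.5\,\ell^k\le\varepsilon_k\le0.42\,\ell^k$ for all $k$. For $\lambda<1$, the number $\tilde\varepsilon_k$ is $\lambda^k$ times the difference between $\varepsilon_k$ and an average of the $\varepsilon_j$ with $j\ge k$. For $\lambda=1$ it equals $\varepsilon_k$. In both cases,

$$|\tilde\varepsilon_k|\le0.92\,(\lambda\ell)^k. \tag{4}$$

If $m\ge14h^*$, then Prop. 1 gives, for every unit vector $v$,

$$v^\top\tilde Uv\ge\kappa(m-h^*)-\tfrac79\kappa m-2h^*\ge\kappa\big(\tfrac29m-3h^*\big)>0 .$$

If $h^*\ge14m$, then part 4 of Lemma 2 gives

$$1-\lambda\ell\ge\frac{1-\lambda\Lambda}7\ge\frac1{14m}\ge\frac1{h^*},$$

so $\lambda\ell\le\lambda_*$. Take a unit vector $y$ with $y^\top\Psi y=-h^*$. By Eqs. (1) and (4),

$$y^\top\tilde Uy\le\kappa(m-h^*)+0.92\,h^*\le\kappa(m-0.08\,h^*)<0 .\qquad∎$$

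### 2.4 Periodic chains and WETD

We now drop the assumption $\gcd(n,p)=1$ and take $\mu=\pi$. Every TD(λ) is then safe (Tsitsiklis & Van Roy, 1997), but the mixed scheme need not be. For $n=p=2$ this is Yu's counterexample for state-dependent λ, reported by Ghiassian et al. (2017). The next result gives the exact criterion for every chain, and allows an emphasis $M$ on the first update of each window. On-policy WETD has $M=1/(1-\gamma)$ in steady state.

**Theorem 6.** *Let $\mu=\pi$ and put $g\doteq\gcd(n,p)$, $r\doteq n/g$ and $\tau\doteq(1-\gamma^n)/(1-\gamma^g)$. The mixed scheme with emphasis $M\ge1$ is safe if and only if*

$$r-\gamma^g\tau+(M-1)(1-\gamma^n)>\frac{\tau^2}{4r}\sum_{j=1}^{g-1}\gamma^{2j}. \tag{5}$$

*Proof.* The states split into classes $\mathcal S_0,\dots,\mathcal S_{g-1}$, with $S_t\in\mathcal S_j$ when $t\equiv j \pmod g$. Let $d_j$ be $d$ conditioned on $\mathcal S_j$, and read the index modulo $g$. Position $k$ of the window has long-run distribution $d_k$, and $d_k^\top P=d_{k+1}^\top$. With $M_0=M$ and $M_k=1$ for $0<k<n$,

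$$nK=\sum_{k=0}^{n-1}M_k\,\mathrm{diag}(d_k)\,(I-\gamma^{n-k}P^{n-k}).$$

Given $v$, let $x_j$ be its norm in $L^2(d_j)$. By Jensen's inequality, the norm of $P^{n-k}v$ in $L^2(d_k)$ is at most $x_0$. Cauchy–Schwarz then gives

$$n\,v^\top Kv\ge\big[r-\gamma^g\tau+(M-1)(1-\gamma^n)\big]x_0^2+\sum_{j=1}^{g-1}\big(rx_j^2-\gamma^{g-j}\tau\,x_jx_0\big).$$

Equality holds when $v$ is the constant $x_j$ on each $\mathcal S_j$. The $j$-th summand is smallest at $x_j=\gamma^{g-j}\tau x_0/(2r)$, and substituting this value gives Eq. (5). ∎

For $M=1$ and $\gamma\uparrow1$, the two sides of Eq. (5) tend to $0$ and $r(g-1)/4$. The unweighted scheme is therefore safe at every discount exactly when $g=1$. For $g>1$, the threshold on $M$ is asymptotic to $\frac{g-1}{4g}\cdot\frac1{1-\gamma}$.

The weight used by WETD always suffices, because it gives $(M-1)(1-\gamma^n)=\tau\sum_{j=1}^g\gamma^j$ and $\tau\le r$. So when $g>1$, that weight is asymptotically within a factor 8 of the least possible.

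## 3. Diagnostic Examples

### 3.1 A corridor

Take states $0,1,\dots,L+1$ and one further state $\ast$. The target policy moves right along the corridor, enters $\ast$ and stays there. For $H\ge1$, choose $d$ with

$$d(0)\propto2H,\qquad d(i)\propto\gamma^{2i}\ \ (1\le i\le L),\qquad d(L+1)\propto\frac{\gamma^{2L+2}}{2H}.$$

The behavior policy takes the target action with a small probability $\zeta$. Otherwise it takes a reset action whose next state has the positive distribution $(d-\zeta P^\top d)/(1-\zeta)$. This chain is irreducible and aperiodic, with stationary distribution $d$.

As $d(\ast)\to1$, the matrix $T$ tends to $T_0\oplus\gamma$, where

$$(T_0^k)_{i,i+k}=\xi_i\xi_{i+k}\quad(k\ge1),\qquad \xi\doteq(\sqrt{2H},1,\dots,1,\sqrt{2H}).$$

We compute in this limit, since strict inequalities persist when $d(\ast)$ is close to 1. On the corridor, $\Psi+\Psi^\top=\xi\xi^\top-\mathrm{diag}(\xi_i^2)$. Its least eigenvalue is $-2H$, attained at $(1,0,\dots,0,-1)$. Hence $h^*=H$.

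For $n\ge L$, the corridor block of $n(C_n(T)+C_n(T)^\top)$ has a Perron vector that is constant on the two ends and constant on the middle. The resulting $2\times2$ eigenvalue problem shows that the window $n$ is safe exactly when

$$\big(n-H\,\mathbf 1\{n>L\}\big)(2n-L+1)>2HL .$$

This has three consequences, at every discount.

- **The window is not TD($1-1/n$).** For $L=n-1$ the condition reads $H<(n+2)/3$. If $(n+2)/3<H<n$, then TD($1-1/n$) is safe and the window is not. The constant 18 in Theorem 3 cannot be lowered below 3.
- **The constant $\frac23$ cannot be raised above 1.** For $L=0$ the condition reads $n>H$.
- **A longer window can be less safe.** For $L=40$ and $H=20$, the window 40 is safe and the windows $41,\dots,48$ are unsafe. Part 3 of Corollary 4 therefore needs a factor larger than 1.

### 3.2 Baird's counterexample

Consider the $N$-state version of the MDP of Baird (1995). Here $d$ is uniform, and the target policy sends every state to the bottom one. Then $P^k=P$, and the symmetric part of $P$ has extreme eigenvalues $(1\pm\sqrt N)/2$. So

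$$h^*=\max\Big\{1,\ \frac{\gamma(\sqrt N-1)}{2(1-\gamma)}\Big\}.$$

The fixed scheme has key matrix $D(I-\gamma^nP^n)$ and is safe as soon as $\gamma^n(1+\sqrt N)<2$. At a given discount it needs a length of order $\log N$. By Theorem 5, a window needs a length of order at least $\sqrt N$, whatever its λ. Thus the fixed scheme admits no two-sided comparison with $h^*$, and the two schemes can require exponentially different lengths.

### 3.3 A periodic chain

Jiang et al. (2021) run the mixed scheme with $n=40$ and $\gamma\approx0.99$. For $n=40$, $\gamma=0.99$ and $M=1$, Eq. (5) holds for $g\in\{1,2\}$ and fails for every other divisor of 40. On any chain whose period is a multiple of 4 or 5, some linear feature therefore makes the expected on-policy update diverge. For $g=40$, the threshold on the emphasis is about 20.2, while WETD supplies 100.

## 4. Discussion

On aperiodic problems, a single number $h^*$ decides up to absolute constants whether TD(λ), the mixed scheme and windowed λ-returns are stable for all linear features. The proofs of Theorems 3 and 5 use only that $D$ is positive and diagonal, so they also hold under any fixed positive reweighting of the states.

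We have not determined the best constants in Theorem 3. They lie in $[3,18]$ and $[\frac23,1]$. We conjecture that the second equals 1, which would mean that a window of length $n$ is never safer than TD($1-1/n$). Our results concern expected updates with linear features and unclipped importance ratios. They do not address variance, or off-policy problems whose period shares a factor with the window.

---

# Supplementary Material

## A. Proof of Lemma 2

Let $q\doteq1+1/n$ and $x^+\doteq\max(x,0)$.

### A.1 Initial values and a positive recursion

Modulo $z^{n+1}$, we have $1/(1-C_n(z))=(1-z)/(1-qz)$. Comparing coefficients in Eq. (3) gives

$$\varepsilon_k=\tfrac12q^k-1\qquad(1\le k\le n). \tag{6}$$

Multiplying Eq. (3) by $W_n(z)$ gives

$$W_n(z)E(z)=\frac{\bar m-zW_n(z)}{1-z}-\bar m\,W_n(z). \tag{7}$$

Since $W_n(1)=\bar m$, the right side is a polynomial of degree at most $n-1$. A direct computation shows that

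$$(1-\Lambda z)W_n(z)=1-B(z),\qquad B(z)\doteq\sum_{j=1}^n\frac{j-1}{n^2}z^j .$$

The coefficients of $B$ are nonnegative and $B(1)=\frac{n-1}{2n}<\frac12$. This proves part 4.

The product $(1-B)E$ is a polynomial of degree at most $n$, so

$$\varepsilon_k=\sum_{j=1}^n\frac{j-1}{n^2}\,\varepsilon_{k-j}\qquad(k>n). \tag{8}$$

We also have $B(1/\Lambda)=1$, and hence $B(1/x)\le1$ for $x\ge\Lambda$. By Eq. (8), bounds therefore *propagate*. That is, if $x\ge\Lambda$, $c\ge0$, and $\varepsilon_k\le cx^k$ holds at $n$ consecutive indices, then it holds at all later ones. The same is true of $-\varepsilon_k$. In particular, $\varepsilon$ is absolutely summable.

By convexity, $q^k+\Lambda^k\ge2$. So Eq. (6) gives $\varepsilon_k\ge-\frac12\Lambda^k$ for $k\le n$, and propagation proves part 2.

### A.2 Total size

We first show that

$$\sum_{k=1}^n(q^k-2)^+\le\frac{n+1}9. \tag{9}$$

For $n=2$ and $n=3$, the left side is $\frac14$ and $\frac{10}{27}$ respectively. For $n\ge4$, put $\nu\doteq\sqrt{n(n+1)}$. Then $\ln q\le q^{1/2}-q^{-1/2}=1/\nu$, and $(n+\frac12)/\nu\le\sqrt{81/80}<1.007$. The function $x\mapsto(e^{x/\nu}-2)^+$ is convex, so its value at $k$ is at most its integral over $[k-\frac12,k+\frac12]$. The left side of Eq. (9) is therefore at most

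$$\nu\int_{\ln2}^{1.007}(e^t-2)\,dt<0.11\,\nu<\frac{n+1}9 .$$

By Eq. (8), $\sum_{k>n}\varepsilon_k^+\le\frac12\sum_{k\ge1}\varepsilon_k^+$. Together with Eqs. (6) and (9), this gives

$$\sum_{k\ge1}\varepsilon_k^+\le2\sum_{k\le n}\varepsilon_k^+\le\frac{n+1}9. \tag{10}$$

Letting $z\uparrow1$ in Eq. (7) gives $\bar mE(1)=\bar m+W_n'(1)-\bar m^2$. Since $W_n'(1)=(n^2-1)/6$, we get $E(1)=-(n-1)/6$. Hence

$$\|\varepsilon\|_1=2\sum_k\varepsilon_k^+-E(1)\le\frac{2(n+1)}9+\frac{n-1}6=\frac{7n+1}{18},$$

which is part 1.

### A.3 Upper envelope

For $k\le n$, Eq. (6) gives $\varepsilon_k\le e/2-1<0.36$. For $k>n$, Eqs. (8) and (10) give

$$\varepsilon_k\le\frac{n-1}{n^2}\cdot\frac{n+1}9=\frac{1-n^{-2}}9\le\frac12\sigma^{2n}.$$

For $n=2$ the last inequality reads $\frac1{12}\le\frac8{81}$, and for $n=3$ it reads $\frac8{81}\le\frac12(\frac79)^6$. For $n\ge4$ it follows from $\sigma^{2n}\ge(\frac56)^8>\frac29$.

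Thus $\varepsilon_k\le\frac12\sigma^k$ for $n<k\le2n$. Since $\sigma\ge\Lambda$, this bound propagates to all $k>n$, which proves part 3. ∎
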